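\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bss}{\boldsymbol\sigma}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\be}{\mathbf e}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\sP}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}\ }

\title{The Triple Point and the Onset of the Hard Phase\\
in Constrained Integer Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

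\begin{document}
\maketitle

\begin{abstract}
We study the problem of splitting $n$ independent uniform integers from
$\{1,\dots,M\}$ into two subsets whose cardinalities differ by a prescribed
bias $s$ and whose sums are as close as possible. For $M$ exponential in $n$,
Borgs, Chayes, Mertens and Pittel established a perfect, a hard and a sorted
phase, with a gap between the first two. We treat all biases of an instance
at once, and allow subexponential $M$. Call a bias hard if it admits no
perfect partition and the sorted partition is not optimal. For
$2\le M\le 2^{(1-\eps)n}$ we find the asymptotic law of the number of hard
biases. In this range, hard biases are absent with high probability if and
only if $\log M=o(n^{1/2})$. Their number is concentrated on two values if
$\log M=o(n^{2/3})$, and is asymptotically Gaussian if $\log M\gg n^{2/3}$.
For $M\ge n^{4/5}$ we determine the scaling windows of the phase boundaries
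and of the triple point where they meet: all three phases have positive,
explicit limiting probabilities when $s=(\sqrt2-1)n+x n^{1/2}$ and
$\log M=yn^{3/4}$, $y>0$. In particular, the gap in the phase diagram belongs
to the perfect phase, and in the interior of the hard phase the optimal
partition is unique with high probability.
\end{abstract}

\section{Introduction}

Random integer partitioning is one of the few NP-hard problems whose phase
transition can be analyzed in detail. An instance consists of $n$ integers,
the weights, drawn independently and uniformly from $\{1,\dots,M\}$. They are
to be divided into two subsets so as to minimize the {\it discrepancy}, the
absolute difference of the two sums. A partition of discrepancy at most one is
{\it perfect}. In the constrained problem, the difference $s$ of the two
cardinalities, the {\it bias}, is prescribed. The natural parameters are then
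$\kappa=n^{-1}\log_2M$ and $b=s/n$.

We begin with earlier work. For the unconstrained problem, Mertens \cite{Mer1}
predicted that perfect partitions disappear at $\kappa=1$. Borgs, Chayes and
Pittel \cite{BCP} proved this, found a scaling window of width $n^{-1}$, and
showed that above it the smallest discrepancies are asymptotically Poisson.
For the constrained problem, the nonrigorous studies \cite{FF,Mer2} found a
second transition at
\[
b_c=\sqrt2-1 .
\]
Above $b_c$ the optimum is the {\it sorted partition}, in which the $(n+s)/2$
smallest weights form one subset. Heuristic saddle point formulas for the
number of solutions were given by Mertens \cite{Mer2} and by Sasamoto,
Toyoizumi and Nishimori \cite{STN}.

The rigorous theory of the constrained problem is due to Borgs, Chayes,
Mertens and Pittel \cite{BCMP}. They assume that $\kappa$ stays away from $0$
and $\infty$ and that $b$ stays away from $b_c$. They prove that the sorted
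partition is optimal for $b>b_c$, with probability tending to one (w.h.p.).
For $b<b_c$ they construct two curves $\kappa_-(b)\le\kappa_c(b)$. W.h.p.\
there are exponentially many perfect partitions if $\kappa<\kappa_-(b)$, and
none if $\kappa>\kappa_c(b)$. At $b=1/4$, for example, this leaves the
interval $0.674\ldots<\kappa<0.799\ldots$ undecided. They conjecture that the
transition is at $\kappa_c(b)$, that beyond it the optimum is unique and has
discrepancy $2^{(\kappa-\kappa_c(b))n+o(n)}$, and, on the basis of
simulations, that the window has width $n^{-1/2}$.

Later work that we know of concerns neighboring questions. Bovier and Kurkova
\cite{BK} treat partitions into several subsets of equal cardinality, and
Pittel \cite{Pit} treats perfect partitions into several subsets. Borgs,
Chayes, Mertens and Nair \cite{BCMN} show that, under a deterministic
normalization, the Poisson statistics of the unconstrained problem break down
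at $n^{1/4}$ times the typical discrepancy. Concetti and Franchini \cite{CF}
obtain Poisson statistics for a randomly thinned linear Hamiltonian, with a
centering that depends on the disorder.

Our main subject is the part of the diagram that the assumptions of
\cite{BCMP} exclude: the line $b=b_c$, and the point $(\kappa,b)=(0,b_c)$ at
which the three phases meet. There the saddle point diverges and the entropy
is $o(n)$. We fix an instance, let $s$ run through all its values, and ask how
many of them are hard, that is, neither perfect nor sorted. For $\kappa$
bounded below $1$, Theorem~\ref{thmH} gives the asymptotic law of this number.
If $\log M=o(n^{1/2})$, it is w.h.p.\ zero: perfect partitions exist for every
bias up to the very step at which the sorted partition takes over. The first
hard biases appear when $\log M$ is of order $n^{1/2}$, and Gaussian
fluctuations set in at order $n^{2/3}$. At order $n^{3/4}$ the hard interval
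becomes as long as the fluctuations of its position. This gives a window
around the triple point, which we compute in Theorem~\ref{thmT}.

These results rest on a counting theorem which, for $M\ge n^{4/5}$, holds
simultaneously for all biases below the sorted threshold of the instance. Away
from $b_c$, it also proves the conjectures of \cite{BCMP} listed above.

The paper is organized as follows. Section~\ref{sec:results} states the
results, and Section~\ref{sec:prelim} sets up the integral representation and
explains the strategy. Section~\ref{sec:saddle} analyzes the fluctuations of
the random saddle point. Section~\ref{sec:count} proves the counting theorem,
and Section~\ref{sec:bound} derives the phase boundaries from it.
Section~\ref{sec:open} lists some open problems.

\section{Statement of Main Results}\label{sec:results}

Let $X_1,\dots,X_n$ be independent and uniform on $\{1,\dots,M\}$, where
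$M=M(n)\ge2$. Logarithms are natural, and we set
\[
U_j=X_j/M,\qquad m=\log M,\qquad \mu=m/n=\kappa\log2 .
\]
A partition is a vector $\bss\in\{-1,1\}^n$. It has discrepancy
$|\bss\cdot\bX|$ and bias $\bss\cdot\be$, where $\be=(1,\dots,1)$. By a
{\it bias} we always mean an integer $0\le s\le n$ with $s\equiv n\pmod 2$,
and $\ell$ always denotes an integer with the parity of $\sum_jX_j$. Let
$Z_n(\ell,s)$ be the number of $\bss$ of bias $s$ with $\bss\cdot\bX=\ell$.
Let $d_{opt}$ be the least discrepancy at bias $s$, and $Z_{opt}$ the number
of partitions attaining it, with $\pm\bss$ counted once if $s=0$.

Let $\delta_s$ be the sum of the $(n+s)/2$ smallest weights minus the sum of
the others. Extend $\delta_s$ to real $s\in[-n,n]$ by linear interpolation. It
is strictly increasing and has a unique zero $s_c=s_c(\bX)\in[0,n)$; this
threshold appears in \cite[Section 7.2]{BCMP}. We call a bias $s$
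\begin{center}
\begin{tabular}{ll}
{\it sorted} & if $s\ge s_c$,\\
{\it perfect} & if $s<s_c$ and $d_{opt}\le1$,\\
{\it hard} & if $s<s_c$ and $d_{opt}>1$.
\end{tabular}
\end{center}
W.h.p.\ the hard biases are exactly those for which there is no perfect
partition and the sorted partition is not optimal, see Remark~\ref{rem:def}.
We write $H_n$ for the number of hard biases.

The critical curve of \cite{BCMP} is defined by
\begin{equation}\label{L}
\kappa_c(b)\log2=\min_{\zeta,\eta}L(\zeta,\eta),\qquad
L(\zeta,\eta)=b\eta+\int_0^1\log\bigl(2\cosh(\zeta x+\eta)\bigr)\,dx .
\end{equation}
The only result of that paper which we quote is \cite[Theorem 4.1]{BCMP}. It
says that for $0\le b<b_c$ the minimizer $(\zeta(b),\eta(b))$ exists, is
unique, is continuous in $b$, and vanishes at $b=0$. For $b>0$ it satisfies
$\eta<0<\zeta+\eta$. The function $\kappa_c$ decreases strictly from $1$ to
$0$, and as $b\to b_c$ one has $\zeta\to\infty$ and $-\eta/\zeta\to1/\sqrt2$.

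For $0<\nu<\log2$ define $b_\nu$ by $\kappa_c(b_\nu)\log2=\nu$, put $b_0=b_c$,
and let
\[
\varphi_\nu(x)=\frac{\log\bigl(2\cosh(\zeta(b_\nu)x+\eta(b_\nu))\bigr)}
{|\eta(b_\nu)|},\qquad \varphi_0(x)=|\sqrt2\,x-1| .
\]
Throughout, $U$ and $V$ are uniform on $[0,1]$, and $G$ is a standard Gaussian
independent of $V$, with distribution function $\Phi$. We use $O_p$ and $o_p$
for bounds in probability, and $\Rightarrow$ for convergence in distribution.
We need the constants
\[
a=\frac{3\sqrt2}{\pi^2},\qquad \theta=\Bigl(\sqrt2-\frac43\Bigr)^{1/2},\qquad
\zeta_3=\sum_{k\ge1}k^{-3}.
\]

\begin{maintheorem}\label{thmH}
Let $M\ge2$ and $\limsup\kappa<1$. Set
\[
\bar H_n=\frac n2\,(b_c-b_\mu),\qquad
v_n^2=\frac n4\,\var\bigl(\varphi_\mu(U)-\varphi_0(U)\bigr).
\]
\begin{enumerate}
\item As $n\to\infty$,
\[
\sup_k\Bigl|\pr(H_n\le k)
-\pr\bigl(\lfloor\bar H_n+v_nG+V\rfloor\le k\bigr)\Bigr|\to0 .
\]
If $\kappa\to0$, then
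\begin{equation}\label{Hasym}
\bar H_n=\frac a2\,\frac{m^2}{n}\bigl(1+O(\kappa^2)\bigr),\qquad
v_n^2\sim\frac{27\zeta_3}{\pi^6}\,\frac{m^3}{n^2}.
\end{equation}
\item The probability that every perfect bias is smaller than every hard bias
tends to one if and only if $\kappa\to0$.
\end{enumerate}
\end{maintheorem}

\begin{remark}
Under these hypotheses, $H_n=0$ w.h.p.\ if and only if $m=o(n^{1/2})$. If
$m\sim yn^{1/2}$, then $H_n\Rightarrow\lfloor ay^2/2+V\rfloor$. If
$m=o(n^{2/3})$, then w.h.p.\ $H_n$ is $\lfloor\bar H_n\rfloor$ or
$\lfloor\bar H_n\rfloor+1$. If $m/n^{2/3}\to\infty$, then
$(H_n-\bar H_n)/v_n\Rightarrow G$.
\end{remark}

The next theorem concerns a single bias near $b_cn$. The case $y<\infty$ is
the triple point. The case $y=\infty$ includes all exponentially large $M$,
and describes the transition from the hard to the sorted phase.

\begin{maintheorem}\label{thmT}
Let $M\ge n^{4/5}$. Suppose that $(s-b_cn)/n^{1/2}\to x\in\mathbb R$ and
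$m/n^{3/4}\to y\in[0,\infty]$. Then the probabilities that $s$ is sorted, hard
and perfect tend, respectively, to
\[
\Phi\Bigl(\frac x\theta\Bigr),\qquad
\Phi\Bigl(\frac{x+ay^2}\theta\Bigr)-\Phi\Bigl(\frac x\theta\Bigr),\qquad
1-\Phi\Bigl(\frac{x+ay^2}\theta\Bigr).
\]
Moreover, with $\Xi=\sqrt{(\theta G-x)_+/a}$,
\[
\Bigl(\frac{d_{opt}}{Mn^{1/2}},\ \frac1{n^{3/4}}\log\frac M{1+d_{opt}},\
\frac{\log Z_{opt}}{n^{3/4}}\Bigr)\Rightarrow
\Bigl(\frac{(x-\theta G)_+}{\sqrt2},\ \min\{\Xi,y\},\ (\Xi-y)_+\Bigr).
\]
\end{maintheorem}

We turn to the boundary of the perfect phase. For $b<b_c$ put
$\psi_b(x)=\log(2\cosh(\zeta(b)x+\eta(b)))$ and
$\varsigma^2(b)=\var\psi_b(U)$, and let
\[
T_n=(\kappa_c(b)-\kappa)\,n\log2+\sum_j\psi_b(U_j)-n\int_0^1\psi_b(x)\,dx .
\]
Also put $\Psi(t)=1-\frac12(e^{-t}+e^{-2t})$.

\begin{maintheorem}\label{thmP}
Let $M\ge n^{4/5}$, and let $s=bn$ be a sequence of biases.
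\begin{enumerate}
\item If $\limsup b<b_c$, then
\begin{equation}\label{ZdT}
\log Z_{opt}=(T_n)_++O_p(\log n),\qquad
\log(1+d_{opt})=(-T_n)_++O_p(\log n).
\end{equation}
In this case $s$ is w.h.p.\ perfect if $\limsup(\kappa-\kappa_c(b))<0$, and
w.h.p.\ hard with $Z_{opt}=1$ if $\liminf(\kappa-\kappa_c(b))>0$.
\item If $\limsup b<b_c$ and $s\ge1$, then
\[
\pr(s\text{ is perfect})=\ex\,\Psi\Bigl(\frac{4\sqrt3}{\pi n}\,
2^{(\kappa_c(b)-\kappa)n}\,e^{\varsigma(b)n^{1/2}G}\Bigr)+o(1).
\]
\item If $\limsup\kappa<1$, then, with no restriction on $b$,
\[
\pr(s\text{ is perfect})=
\Phi\biggl(\frac{(b_\mu-b)\,n^{1/2}}{\sqrt{\var\varphi_\mu(U)}}\biggr)+o(1).
\]
\end{enumerate}
\end{maintheorem}

\begin{remark}
For fixed $b\in(0,b_c)$ the window in $\kappa$ thus has width $n^{-1/2}$ and a
Gaussian profile. As $b\to0$ we have $\varsigma^2(b)\sim\frac{24}5b^4$, so the
crossover to a window of width $n^{-1}$, as in \cite{BCP}, occurs at $b$ of
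order $n^{-1/4}$. This is the analogue of the $n^{1/4}$ threshold of
\cite{BCMN}.
\end{remark}

We close this section with the counting results behind these theorems. For a
bias $s<s_c$, let
\begin{equation}\label{Lambda}
\Lambda(s)=\min_{\zeta,\eta}L_n(\zeta,\eta),\qquad
L_n(\zeta,\eta)=\eta s+\sum_j\log\bigl(2\cosh(\zeta U_j+\eta)\bigr).
\end{equation}
Let $Q$ be the Hessian of $L_n$ at the minimizer, and set
\begin{equation}\label{lambda}
\lambda(s)=\frac{2e^{\Lambda(s)}}{\pi M\sqrt{\det Q}} .
\end{equation}
For $s\ge s_c$ we put $\Lambda(s)=\lambda(s)=0$. These are functions of $\bX$.

\begin{maintheorem}\label{thmC}
Let $M\ge n^{4/5}$. W.h.p.\ the following hold simultaneously for all biases
$s<s_c$, with uniform error terms.
\begin{enumerate}
\item $|\log\lambda(s)-\Lambda(s)+m|\le2\log n$.
\item If $\lambda(s)\ge n^2$, then $s$ is perfect and
$Z_n(\ell,s)=(1+o(1))\lambda(s)$ for $|\ell|\le1$.
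\item If $\lambda(s)\le n^{-4}$, then $s$ is hard and $Z_{opt}=1$.
\item $\log Z_{opt}=(\Lambda(s)-m)_++O(\log n)$ and
$\log(1+d_{opt})=(m-\Lambda(s))_++O(\log n)$.
\end{enumerate}
\end{maintheorem}

\begin{maintheorem}\label{thmPo}
Let $M\ge n^{4/5}$, let $s\ge1$ be a sequence of biases, and write
$\lambda=\lambda(s)$.
\begin{enumerate}
\item For fixed $k\ge0$, the probability that exactly $k$ perfect partitions
have bias $s$ is
\[
\frac1{2\,k!}\,\ex\bigl[\lambda^ke^{-\lambda}+(2\lambda)^ke^{-2\lambda}\bigr]
+o(1).
\]
\item Suppose that $\min\{\lambda,1/\lambda\}\to0$ in probability and
$\liminf\pr(s\text{ is hard})>0$. Let $d_1\le d_2\le\cdots$ be the
discrepancies of the partitions of bias $s$. Conditioned on $s$ being hard,
$(\lambda d_1,\dots,\lambda d_r)$ converges in distribution, for each $r$, to
the first $r$ points of a Poisson process of rate one on $(0,\infty)$.
\end{enumerate}
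\end{maintheorem}

The proofs in Section~\ref{sec:bound} show that the hypotheses of the second
part hold in the hard case of Theorem~\ref{thmP}(1), and in Theorem~\ref{thmT}
when $y>0$.

\section{Preliminaries and Outline of Proof Strategy}\label{sec:prelim}

The letters $c,C$ denote positive constants that may change from line to line.
They do not depend on $n$, $M$, $s$ or the weights, but may depend on the
margins in hypotheses such as $\limsup\kappa<1$. We write $A\asymp B$ for
$cB\le A\le CB$, and take $n$ large.

\subsection{Sorted Partitions}

Among partitions of bias $s$, the least value of $\bss\cdot\bX$ is $\delta_s$
and the greatest is $-\delta_{-s}$. Hence $d_{opt}=\delta_s$ for $s\ge s_c$.
For $0\le s<s_c$ we have $\delta_s<0$ and $-\delta_{-s}\ge|\delta_s|$.

\begin{lemma}\label{lem:gap}
If $s<s_c$, then $d_{opt}$ is at most the largest gap between consecutive
order statistics of $\bX$. If $M\le n^{4/5}$, then w.h.p.\ $H_n=0$.
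\end{lemma}

\proofof{Lemma~\ref{lem:gap}} We can pass from the partition with the least
value to the one with the greatest by repeatedly exchanging the signs of two
weights adjacent in sorted order. Each exchange changes $\bss\cdot\bX$ by twice
a gap, and at some point this quantity crosses zero. If $M\le n^{4/5}$, then
all values $1,\dots,M$ occur with probability at least $1-Me^{-n/M}\to1$, and
then no gap exceeds one. \qed

We will use the dual formula
\begin{equation}\label{dual}
s_c=\min_{w\in\mathbb R}\sum_j|wU_j-1| .
\end{equation}
To see it, note that the interpolation defining $s_c$ gives a vector
$\tilde\bss\in[-1,1]^n$ with $\tilde\bss\cdot\be=s_c$ and
$\tilde\bss\cdot\bX=0$. In sorted order, its entries are $1$ before some index
$j_0$ and $-1$ after it. Then
$\sum_j|wU_j-1|\ge\sum_j\tilde\sigma_j(1-wU_j)=s_c$, with equality at
$w=1/U_{j_0}$.

\subsection{The Saddle Point and the Integral Representation}

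Let $s<s_c$ be a bias. The weights are then not all equal, so $L_n$ is
strictly convex. Since $\log(2\cosh t)\ge|t|$, we have
$L_n\ge-\zeta\,\bss\cdot\bX/M$ for every $\bss$ of bias $s$. The two extreme
partitions give
\begin{equation}\label{coerc}
L_n(\zeta,\eta)\ge|\zeta|\,|\delta_s|/M .
\end{equation}
Also $L_n\ge(n-s)|\eta|-n|\zeta|$. So $L_n$ has a unique minimizer, the
{\it saddle point}, and it solves
\begin{equation}\label{saddle}
\sum_jU_j\tanh(\zeta U_j+\eta)=0,\qquad \sum_j\tanh(\zeta U_j+\eta)=-s .
\end{equation}
Comparing with $(-\zeta,-\eta)$ shows that $\eta\le0$. By the first equation,
$\eta=-\zeta u$ for some $u\in[0,1]$. Both equations together give
\begin{equation}\label{entropy}
\Lambda(s)=\sum_jh(\zeta U_j+\eta),\qquad h(t)=\log(2\cosh t)-t\tanh t .
\end{equation}
The function $h$ is even and decreasing in $|t|$, and
$0<h(t)\le C(1+|t|)e^{-2|t|}$. If $s'<s_c$ is another bias, then using the
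saddle point of $s$ as a trial point gives
\begin{equation}\label{concave}
\Lambda(s')\le\Lambda(s)+\eta\,(s'-s).
\end{equation}
In particular $\Lambda$ is nonincreasing.

We use the exponential tilt of \cite{BCMP}, but allow it to be computed from a
reference vector $\bY$ other than $\bX$. Let $s<s_c(\bY)$, let $(\zeta,\eta)$
be the saddle point for $\bY$, and let
\[
\sP_s(\bss)=\prod_j\frac{e^{-\sigma_j(\zeta Y_j/M+\eta)}}
{2\cosh(\zeta Y_j/M+\eta)},\qquad \bss\in\{-1,1\}^n .
\]
By \eqref{saddle}, $\bss\cdot\bY$ and $\bss\cdot\be$ have means $0$ and $s$
under $\sP_s$. For $\bss$ of bias $s$,
\begin{equation}\label{tilt}
\sP_s(\bss)=\exp\bigl(-\Lambda(s;\bY)-\zeta\,\bss\cdot\bY/M\bigr).
\end{equation}
The function
$f(x,y;\bX)=\sum_{\bss}\sP_s(\bss)e^{ix\bss\cdot\bX+iy(\bss\cdot\be-s)}$ has
period $\pi$ in $y$. For $0<\rho\le\pi/2$ put
\begin{equation}\label{I}
\begin{aligned}
I_\rho(\ell,s;\bX)&=\frac1{\pi^2}\int_{-\rho}^{\rho}\int_{-\pi/2}^{\pi/2}
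e^{-i\ell x}f(x,y;\bX)\,dy\,dx\\
&=\sum_{\bss:\,\bss\cdot\be=s}\sP_s(\bss)\,\frac1\pi\int_{-\rho}^{\rho}
e^{ix(\bss\cdot\bX-\ell)}\,dx .
\end{aligned}
\end{equation}
Since $\bss\cdot\bX-\ell$ is even, for $\bY=\bX$ we get
\begin{equation}\label{ZI}
Z_n(\ell,s)=e^{\Lambda(s)+\zeta\ell/M}\,I_{\pi/2}(\ell,s;\bX).
\end{equation}

\subsection{Strategy}

In \cite{BCMP}, the high frequencies in \eqref{ZI} are bounded in mean square.
That bound is governed by the probability that two independent samples from
the tilted measure coincide, and this is the origin of $\kappa_-$. We instead
condition on the leading $O(\log n)$ digits of each weight. This fixes
$\lambda(s)$ up to a factor $1+o(1)$, for all $s$ at once. We then compute
moments with respect to the remaining digits, and discard degenerate tuples of
partitions {\it before} Fourier inversion. Exposing only the leading digits is
a familiar device in smoothed analysis \cite{BV}, and the classification of
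tuples by sign patterns and rank follows \cite{BCP,BCMN}.

To reach the last bias below $s_c$, we show that $s_c$ is asymptotically
uniform modulo $2$. Consequently no bias is very close to $s_c$, and for every
$s<s_c$ at least $cn^{2/5}$ of the signs remain undecided under $\sP_s$. This
is enough for all our estimates. It then remains to locate the bias at which
$\Lambda(s)$ crosses $m$. This crossing point and $s_c$ each fluctuate on the
scale $n^{1/2}$, whereas Theorem~\ref{thmH} may require their difference to
within $o(1)$. We obtain both from one convex minimization problem, and show
that for $\kappa\to0$ their second order terms cancel.

\section{Fluctuations of the Random Saddle Point}\label{sec:saddle}

In this section and the next, $M\ge n^{4/5}$.

\subsection{A Variational Formula for the Thresholds}

We write $(\zeta,\eta)=(w/\tau,-1/\tau)$, which moves the divergence at $b_c$
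to a finite point. For $p=(w,\tau)$ with $\tau>0$, put $t=(wx-1)/\tau$ and
\[
\phi_p(x)=\tau\log(2\cosh t)=|wx-1|+\tau g(t),\qquad g(t)=\log(1+e^{-2|t|}).
\]
Set $\phi_{(w,0)}(x)=|wx-1|$. Then $\phi_p(x)$ is continuous and convex in
$p\in\mathbb R\times[0,\infty)$, and for $\tau>0$
\begin{equation}\label{grad}
\nabla_p\phi_p(x)=\bigl(x\tanh t,\ h(t)\bigr).
\end{equation}
As functions of $x\in[0,1]$, both components are bounded and of bounded
variation, uniformly in $p$. For $0\le\nu<\log2$ define
\begin{equation}\label{snu}
s_\nu=\inf_p\Bigl[\sum_j\phi_p(U_j)-n\nu\tau\Bigr].
\end{equation}
This is nonincreasing in $\nu$, and $s_0=s_c$ by \eqref{dual}. The minimum in
\eqref{Lambda} equals the infimum over $\eta<0$, and
$L_n(w/\tau,-1/\tau)\ge n\nu$ is equivalent to
$s\le\sum_j\phi_p(U_j)-n\nu\tau$. Hence, for every bias $s<s_c$,
\begin{equation}\label{equiv}
\Lambda(s)\ge n\nu\quad\Longleftrightarrow\quad s\le s_\nu .
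\end{equation}

Let $F(p)=\int_0^1\phi_p(x)\,dx$. The same substitution in \eqref{L} shows
that for $\nu>0$ the function $F(p)-\nu\tau$ has minimum $b_\nu$, attained at
$p_\nu=(w_\nu,\tau_\nu)=(\zeta(b_\nu),1)/|\eta(b_\nu)|$. By the facts quoted
after \eqref{L}, $w_\nu>1$, and $p_\nu$ extends continuously to
$p_0=(\sqrt2,0)$, which is therefore a minimizer for $\nu=0$. Note that
$\phi_{p_\nu}=\varphi_\nu$.

\begin{lemma}\label{lem:det}
For $\nu,\nu'$ in a compact subset of $[0,\log2)$ and all $p$,
\begin{gather}
F(p)-\nu\tau-b_\nu\ge c\min\{\|p-p_\nu\|,\|p-p_\nu\|^2\},\label{strong}\\
\|p_\nu-p_{\nu'}\|\le C|\nu-\nu'|,\qquad
|b_\nu-b_{\nu'}|\le C(\nu+\nu')|\nu-\nu'|.\label{lip}
\end{gather}
As $\nu\to0$,
\begin{equation}\label{smallnu}
b_c-b_\nu=a\nu^2+O(\nu^4),\qquad
\var\bigl(\varphi_\nu(U)-\varphi_0(U)\bigr)\sim108\,\zeta_3\,\pi^{-6}\nu^3 .
\end{equation}
\end{lemma}

\proofof{Lemma~\ref{lem:det}} Differentiating \eqref{grad} and changing the
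variable of integration from $x$ to $t$ gives, for $w>1$,
\[
\nabla^2F(p)=\frac1w\int_{-1/\tau}^{(w-1)/\tau}
\begin{pmatrix}x^2&-xt\\-xt&t^2\end{pmatrix}\frac{dt}{\cosh^2t},\qquad
x=\frac{1+\tau t}w .
\]
This is positive definite, and it extends continuously to $\tau=0$ with
\begin{equation}\label{hess}
\nabla^2F(w,0)=\operatorname{diag}\bigl(2/w^3,\ \pi^2/(6w)\bigr).
\end{equation}
Moreover $\nabla F(p_\nu)=(0,\nu)$, for $\nu=0$ by continuity. This proves
\eqref{strong} near $p_\nu$, and convexity proves it elsewhere. Apply
\eqref{strong} to $(\nu,p_{\nu'})$ and to $(\nu',p_\nu)$. The two left hand
sides add up to $(\nu'-\nu)(\tau_{\nu'}-\tau_\nu)$, which gives the first
bound in \eqref{lip}. Their nonnegativity gives $db_\nu/d\nu=-\tau_\nu$, and
since $\tau_\nu=O(\nu)$, the second bound follows.

Since $\int_{\mathbb R}g=\pi^2/12$, near $p_0$ we have
\[
F(w,\tau)=\frac1w+\frac w2-1+\frac{\tau^2}w\int_{-1/\tau}^{(w-1)/\tau}g
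=\frac1w+\frac w2-1+\frac{\pi^2\tau^2}{12w}+O(e^{-c/\tau}),
\]
with the same error bound for the gradient. (This is the Sommerfeld expansion
for a Fermi gas.) Solving $\nabla F=(0,\nu)$ gives $w_\nu=\sqrt2+O(\nu^2)$ and
$\tau_\nu=2a\nu+O(\nu^3)$. Integrating $\tau_\nu$ yields the first formula in
\eqref{smallnu}. Finally,
$\varphi_\nu(x)-\varphi_0(x)=\tau_\nu g((w_\nu x-1)/\tau_\nu)+O(\nu^2)$. This
has mean $O(\nu^2)$ and mean square asymptotic to
$2^{-1/2}\tau_\nu^3\int_{\mathbb R}g^2$. The classical integral
$\int_{\mathbb R}g^2=\int_0^1z^{-1}\log^2(1+z)\,dz=\zeta_3/4$ completes the
proof. \qed

\subsection{Expansion of the Random Thresholds}

Let $D(x)=|\{j:U_j\le x\}|-nx$. For $\psi$ of bounded variation and continuous
at the rationals, put
\[
\cD(\psi)=\sum_j\psi(U_j)-n\int_0^1\psi=-\int_0^1D\,d\psi .
\]
We may realize $X_j$ as $\lceil MU_j'\rceil$ with $U_j'$ uniform on $[0,1]$.
As $n/M=o(n^{1/2})$, Donsker's theorem shows that $n^{-1/2}D$ converges to a
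Brownian bridge. In particular $\|D\|_\infty=O_p(n^{1/2})$. By \eqref{grad},
\begin{equation}\label{Dlip}
|\cD(\phi_p)-\cD(\phi_{p'})|\le C\|D\|_\infty\|p-p'\| .
\end{equation}
Let $\gamma_n=n^{-1/2}\cD\bigl(x\sgn(\sqrt2x-1)\bigr)$, which is $O_p(1)$.

\begin{lemma}\label{lem:exp}
Let $\nu=\nu(n)\ge0$ satisfy $\limsup\nu<\log2$.
\begin{enumerate}
\item $s_\nu=nb_\nu+\cD(\varphi_\nu)+O_p(1)$.
\item If $\nu\to0$, then
$s_\nu=nb_\nu+\cD(\varphi_\nu)-\gamma_n^2/\sqrt2+o_p(1)$.
\item Let $\nu\to0$. Let $R_n$ be real random variables which, for each fixed
$k$, differ by $o_p(1)$ from a function of $X_{k+1},\dots,X_n$. Then
$\ex\,e^{iR_n+i\pi ls_\nu}\to0$ for each integer $l\ne0$. In particular,
$s_\nu$ is asymptotically uniform modulo $2$.
\end{enumerate}
\end{lemma}

\proofof{Lemma~\ref{lem:exp}} (1) The expression minimized in \eqref{snu} is
\begin{equation}\label{obj}
nb_\nu+\cD(\varphi_\nu)+n\bigl[F(p)-\nu\tau-b_\nu\bigr]
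+\bigl[\cD(\phi_p)-\cD(\phi_{p_\nu})\bigr].
\end{equation}
By \eqref{strong} and \eqref{Dlip}, w.h.p.\ the sum of the last two terms is
positive whenever $\|p-p_\nu\|>C\|D\|_\infty/n$. So the infimum is attained
within $O_p(n^{-1/2})$ of $p_\nu$, and the minimum of that sum lies between
$-C\|D\|_\infty^2/n$ and $0$.

(2) As $p\to p_0$, the functions \eqref{grad} have uniformly bounded variation
and converge to $(x\sgn(\sqrt2x-1),0)$ at every $x\ne1/\sqrt2$. Their
Stieltjes measures therefore converge when tested against continuous
functions, uniformly on compact subsets of $C[0,1]$. For each $\eps>0$, with
probability at least $1-\eps$, the function $n^{-1/2}D$ is within $o(1)$ of a
fixed such subset in the supremum norm. Hence
$n^{-1/2}\nabla_p\cD(\phi_p)=(\gamma_n,0)+o_p(1)$, uniformly for $\tau>0$ in
any shrinking neighborhood of $p_0$. Put $p=p_\nu+n^{-1/2}\xi$. By
\eqref{hess}, the last two terms of \eqref{obj} add up to
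\[
\frac{\xi_1^2}{2\sqrt2}+\frac{\pi^2\xi_2^2}{12\sqrt2}+\gamma_n\xi_1+o_p(1),
\]
uniformly for bounded $\xi$. The explicit part has minimum
$-\gamma_n^2/\sqrt2$ at $\xi=(-\sqrt2\gamma_n,0)$, which respects the
constraint $\tau\ge0$. By (1), the true minimizer has $\xi=O_p(1)$, and the
claim follows.

(3) Fix $k$, and define $s_\nu'$ by deleting the terms $j\le k$ from
\eqref{snu}. The deleted terms are Lipschitz in $p$ with constant $Ck$, so the
argument in (1) shows that both minimizers tend to $p_0$ in probability.
Evaluating each expression at the minimizer of the other gives
$s_\nu=s_\nu'+\sum_{j\le k}\varphi_0(U_j)+o_p(1)$. By independence,
\[
\limsup_n\bigl|\ex\,e^{iR_n+i\pi ls_\nu}\bigr|
\le\bigl|\ex\,e^{i\pi l\varphi_0(U)}\bigr|^k .
\]
Since $\varphi_0(U)$ has a density, the right hand side tends to $0$ as
$k\to\infty$. \qed

\begin{lemma}\label{lem:bulk}
Let $s=bn$ with $\limsup b<b_c$. Then w.h.p.\ $s<s_c$, the saddle point is
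within $O_p(n^{-1/2})$ of $(\zeta(b),\eta(b))$, and $\Lambda(s)-m=T_n+O_p(1)$.
If $b\to0$, the last error term is $o_p(1)$.
\end{lemma}

\proofof{Lemma~\ref{lem:bulk}} The first claim follows from
Lemma~\ref{lem:exp}(1) with $\nu=0$. We have
$L_n=nL+\cD(\log(2\cosh(\zeta x+\eta)))$. The Hessian of $L$ is positive
definite, so $L$ obeys the analogue of \eqref{strong} around its minimizer.
The gradient of the second term is $\cD((x,1)\tanh(\zeta x+\eta))$, of norm at
most $C\|D\|_\infty\min\{1,|\zeta|+|\eta|\}$. Now argue as in
Lemma~\ref{lem:exp}(1). If $b\to0$, the last factor is $o_p(1)$ between the
two minimizers. \qed

\section{Asymptotic Enumeration up to the Sorted Threshold}\label{sec:count}

All error terms in this section are uniform in $M$, in the bias, and in the
weight vectors and cells under consideration.

\subsection{Typical Weights}

Divide $(0,1]$ into $K=\lceil n^{2/3}\rceil$ equal half-open intervals, called
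bins. We say that $\bX$ is {\it regular} if, for every bin $B$ and every
$|x|\le n^{31}/M$,
\begin{equation}\label{reg}
\Bigl|\sum_{j:\,U_j\in B}e^{2ixX_j}-\frac nM\sum_{k:\,k/M\in B}e^{2ixk}\Bigr|
\le n^{1/4}.
\end{equation}
Since $M/K\to\infty$, the case $x=0$ shows that each bin then holds
$(1+o(1))n/K$ of the $U_j$. We say that $\bX$ is {\it typical} if it is regular
and
\begin{equation}\label{sep}
|\delta_s|\ge Mn^{-1/10}\quad\text{for every bias }s .
\end{equation}

\begin{lemma}\label{lem:typ}
The vector $\bX$ is regular with probability at least $1-\exp(-n^{1/7})$, and
it is w.h.p.\ typical.
\end{lemma}

\proofof{Lemma~\ref{lem:typ}} For fixed $B$ and $x$, the expression in
\eqref{reg} is a sum of bounded, centered, independent variables with total
variance $O(n^{1/3})$. By Bernstein's inequality its modulus exceeds
$n^{1/4}/2$ with probability at most $C\exp(-cn^{1/6})$. It is Lipschitz in
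$x$ with constant $4nM$, so a union bound over the bins and a grid of mesh
$1/(nM)$ proves the first claim.

For $s\ge0$ the slopes of $\delta_s$ are order statistics of rank at least
$n/2$. For regular $\bX$ this gives
\begin{equation}\label{slope}
|\delta_s|\ge M|s-s_c|/3 .
\end{equation}
By Lemma~\ref{lem:exp}(3), w.h.p.\ no bias is within $3n^{-1/10}$ of $s_c$.
\qed

\begin{remark}\label{rem:def}
For typical $\bX$ and $s<s_c$, Lemma~\ref{lem:gap} gives
$d_{opt}\le2M/K<|\delta_s|$. So the sorted partition is optimal exactly when
$s\ge s_c$. This justifies the description of hard biases in
Section~\ref{sec:results}; for $M<n^{4/5}$ it follows directly from
Lemma~\ref{lem:gap}.
\end{remark}

\subsection{The Low Frequencies}

Let $\bY$ be typical and $s<s_c(\bY)$, and let $\zeta,\eta,\Lambda,Q$ refer to
$\bY$. Put
\[
\omega=\frac1{\max\{1,|\zeta|\}},\qquad N=n\omega,\qquad
\rho_0=\frac1{M\omega},\qquad I^0(s)=I_{\rho_0}(0,s;\bY).
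\]
(The definition \eqref{I} makes sense for $\ell=0$ regardless of parity, and
$I^0(s)$ is real.) Up to a constant, $N$ is the number of signs that remain
undecided under $\sP_s$.

\begin{lemma}\label{lem:llt}
\begin{enumerate}
\item $\omega\ge n^{-3/5}$, $\Lambda(s)\asymp N$, and
$\sqrt{\det Q}\asymp N^2/n$.
\item Let $\bX$ be regular with $\max_j|X_j-Y_j|\le2Mn^{-20}$. Then
$|f(x,y;\bX)|\le e^{-cN}$ whenever
$\rho_0\le|x|\le\min\{\pi/2,n^{31}/M\}$.
\item $I^0(s)=(1+o(1))\,2/(\pi M\sqrt{\det Q})\asymp\rho_0/N$. The integral of
$|f(x,y;\bY)|$ over $|x|\le\rho_0$, $|y|\le\pi/2$ is of the same order.
\end{enumerate}
\end{lemma}

\proofof{Lemma~\ref{lem:llt}} (1) Write $\eta=-\zeta u$ with $u\in[0,1]$, and
put
\[
z_j=(Y_j/M-u)/\omega,\qquad q_j=\cosh^{-2}(\zeta Y_j/M+\eta).
\]
If $|\zeta|\ge1$, then $|\zeta Y_j/M+\eta|=|z_j|$; otherwise both sides are at
most $1$. By regularity, an interval of length $\omega$ holds at most
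$C(N+n^{1/3})$ of the $Y_j/M$. Summing over such intervals and using
\eqref{entropy}, we get
\begin{equation}\label{upper}
\Lambda(s)+\sum_jq_j(1+|z_j|)^3\le C(N+n^{1/3}).
\end{equation}
On the other hand, $\Lambda(s)\ge|\zeta|n^{-1/10}$ by \eqref{coerc} and
\eqref{sep}. Hence $|\zeta|\le Cn^{11/20}$. So $\omega\ge n^{-3/5}$ and
$N\ge n^{2/5}$, and the right hand side of \eqref{upper} is $O(N)$.

As $\omega K\to\infty$, we can choose a union $J$ of consecutive bins, of
length at least $\omega/4$, all of whose points are within $\omega/2$ of $u$.
If $Y_j/M$ is within $2n^{-20}$ of $J$, then $|z_j|\le1$ and
$|\zeta Y_j/M+\eta|\le1$. Thus \eqref{entropy} gives $\Lambda(s)\ge cN$. Since
the bins of $J$ hold asymptotically equal numbers of weights, we also have
\begin{equation}\label{lower}
\sum_{j:\,Y_j/M\in J}q_j(\alpha z_j+\beta)^2\ge cN(\alpha^2+\beta^2)
\qquad(\alpha,\beta\in\mathbb R).
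\end{equation}
By \eqref{upper} and \eqref{lower}, both eigenvalues of the quadratic form
$\tilde Q(\alpha,\beta)=\sum_jq_j(\alpha z_j+\beta)^2$ are of order $N$.
Finally, $\det Q=\omega^2\det\tilde Q$.

(2) The product structure of $\sP_s$ gives
\begin{equation}\label{modf}
|f(x,y;\bX)|^2=\prod_j\bigl(1-q_j\sin^2(xX_j+y)\bigr)
\le\exp\Bigl(-\sum_jq_j\sin^2(xX_j+y)\Bigr).
\end{equation}
The set $MJ$ contains $k\asymp M\omega\ge n^{1/5}$ consecutive integers. For
$\rho_0\le|x|\le\pi/2$, we therefore have $|\sin(kx)/\sin x|\le(1-c)k$. Sum
\eqref{reg} over the bins of $J$, at frequencies $0$ and $x$. This gives
\[
\sum_{j:\,X_j/M\in J}2\sin^2(xX_j+y)
\ge\frac nM\Bigl(k-\Bigl|\frac{\sin kx}{\sin x}\Bigr|\Bigr)
-O(\omega Kn^{1/4})\ge cN .
\]
For these $j$ we have $q_j\ge c$, and (2) follows.

(3) Substitute $\alpha=x/\rho_0$ and $\beta=y+Mux$, so that
$xY_j+y=\alpha z_j+\beta$. By periodicity we may integrate over
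$|\alpha|\le1$, $|\beta|\le\pi/2$. For $Y_j/M\in J$ we then have
$|\alpha z_j+\beta|\le1+\pi/2<\pi$. So \eqref{modf} and \eqref{lower} give
$|f|\le e^{-cN(\alpha^2+\beta^2)}$.

By \eqref{saddle}, $f(x,y;\bY)$ is the $\sP_s$-expectation of
$\exp(i\sum_j\bar\sigma_j(\alpha z_j+\beta))$, where $\bar\sigma_j$ is
$\sigma_j$ minus its mean. The $\bar\sigma_j$ are independent, with variance
$q_j$ and third absolute moment at most $2q_j$. Compare the factors one at a
time with Gaussian characteristic functions of the same variance. By
\eqref{upper},
\[
f(x,y;\bY)=e^{-\tilde Q(\alpha,\beta)/2}+O\bigl(N(|\alpha|+|\beta|)^3\bigr).
\]
Use this for $|\alpha|+|\beta|\le N^{-1/2}\log N$, and the bound on $|f|$
elsewhere. We obtain
$I^0(s)=(1+o(1))\,\pi^{-2}\rho_0\cdot2\pi(\det\tilde Q)^{-1/2}$, which is the
claim. \qed

By Lemma~\ref{lem:llt}(1), for typical weights and all biases $s<s_c$,
\begin{equation}\label{crude}
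\Lambda(s)\ge cn^{2/5},\qquad cn^{-1/5}\le\sqrt{\det Q}\le Cn .
\end{equation}
This proves Theorem~\ref{thmC}(1).

Suppose that $M\le n^{30}$ and that $\bX$ is typical. Take $\bY=\bX$ in
\eqref{ZI}. Since $|\zeta|/M\le\rho_0\le n^{-1/5}$, Lemma~\ref{lem:llt} gives
$Z_n(\ell,s)=(1+o(1))\lambda(s)$ for all $|\ell|\le1$ and $s<s_c$. By
\eqref{crude}, $\lambda(s)\ge n^2$ for all these $s$, and by \eqref{sep} there
is no perfect partition for $s\ge s_c$. This proves Theorems~\ref{thmC} and
\ref{thmPo} for $M\le n^{30}$, the second part of the latter being vacuous.

\subsection{Moments Given the Leading Digits}

For the rest of this section $M>n^{30}$. Put $W=\lfloor Mn^{-20}\rfloor$, and
cut $\{1,\dots,M\}$ into blocks of between $W$ and $2W$ consecutive integers.
A {\it box} is a product of $n$ blocks. The parity of $\sum_jX_j$ splits each
box into two {\it cells}, each holding a fraction $\frac12+o(1)$ of it. We
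write $\pr_\cC$ and $\ex_\cC$ for conditioning on a cell $\cC$.

A cell is {\it good} if it contains a typical vector and at most a fraction
$\exp(-n^{1/8})$ of its vectors are irregular. By Lemma~\ref{lem:typ} and
Markov's inequality, $\bX$ lies w.h.p.\ in a good cell. In each good cell we
fix a typical vector $\bY$, which serves as the reference vector. For $\bX$ in
the same box, $|\delta_s(\bX)-\delta_s(\bY)|\le2nW$. By \eqref{sep}, the set
of biases below $s_c$ is thus constant on the box, and the other biases admit
no perfect partition. For $s<s_c$ put
\[
\lambda_*(s)=e^{\Lambda(s;\bY)}I^0(s),
\]
a number that depends only on $s$ and the cell.

\begin{lemma}\label{lem:stab}
For all $\bX$ in the box of $\bY$ and all biases $s<s_c$, we have
$\Lambda(s;\bX)=\Lambda(s;\bY)+o(1)$ and
$\lambda(s;\bX)=(1+o(1))\lambda_*(s)$.
\end{lemma}

\proofof{Lemma~\ref{lem:stab}} Consider the unit ball around the saddle point
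of $\bY$. There $|\zeta|\le n$, so $L_n(\cdot;\bX)-L_n(\cdot;\bY)$ and its
derivatives of order at most two are $O(n^{-18})$. Each $q_j$ changes by a
bounded factor on this ball. By \eqref{crude}, the least eigenvalue of the
Hessian of $L_n(\cdot;\bY)$ is therefore at least
$c\det Q/\operatorname{tr}Q\ge n^{-2}$. Hence the two saddle points are within
$O(n^{-16})$ of each other, and the two minima within $O(n^{-18})$. The third
derivatives of $L_n$ are $O(n)$, so the two values of $\det Q$ differ by
$O(n^{-14})$. Now use \eqref{crude} and Lemma~\ref{lem:llt}(3). \qed

Call an $r$-tuple $(\bss^1,\dots,\bss^r)$ {\it generic} if each of the $2^r$
sign patterns occurs as $(\sigma_j^1,\dots,\sigma_j^r)$ for at least $n^{1/4}$
indices $j$. A generic tuple is linearly independent. Call biases
$s_1,\dots,s_r<s_c$ {\it compatible} if they are all equal, or if their values
of $\omega$ all exceed some fixed $c_0>0$. Constants may now depend on $r$ and
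$c_0$.

\begin{lemma}\label{lem:mom}
Fix $r\ge1$. Let $\cC$ be a good cell, let $s_1,\dots,s_r$ be compatible, and
let $|\ell_1|,\dots,|\ell_r|\le W$. Call a tuple a solution if
$\bss^k\cdot\be=s_k$ and $\bss^k\cdot\bX=\ell_k$ for all $k$. Under $\pr_\cC$,
\begin{enumerate}
\item the expected number of linearly independent, nongeneric solutions is at
most $\exp(-n^{1/3})\prod_k\lambda_*(s_k)$;
\item the expected number of generic solutions is
$(1+O(n^{-15}))\prod_k\lambda_*(s_k)$.
\end{enumerate}
\end{lemma}

\proofof{Lemma~\ref{lem:mom}} Let $\sP=\sP_{s_1}\times\dots\times\sP_{s_r}$.
There are at least $cn^{2/5}$ indices $j$ at which every pattern has
$\sP$-probability at least $c$. For equal biases, take those with $Y_j/M\in J$;
in the other case, take all indices. By Chernoff's bound,
\begin{equation}\label{nongen}
\sP(\text{nongeneric})\le Ce^{-cn^{2/5}} .
\end{equation}
For a tuple with biases $s_1,\dots,s_r$, let $\Pi$ be the
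$\pr_\cC$-probability that it is a solution. If $\Pi>0$, then
$|\bss^k\cdot\bY|\le3nW$ for all $k$. By \eqref{tilt}, the tuple then has
$\sP$-mass $(1+O(n^{-18}))\exp(-\sum_k\Lambda(s_k;\bY))$. So it suffices to
compare the sum of $\sP\cdot\Pi$ over each class of tuples with
\begin{equation}\label{main}
\prod_kI^0(s_k)\ge\Bigl(\frac c{Mn}\Bigr)^r\ge W^{-r}n^{-22r}.
\end{equation}

(1) For a linearly independent tuple, choose $r$ coordinates on which its
matrix is invertible. Given the other weights, at most one choice of these $r$
weights makes the tuple a solution. In the box the weights are independent,
and $\cC$ holds at least a third of the box. Hence $\Pi\le3W^{-r}$, and (1)
follows from \eqref{nongen} and \eqref{main}.

(2) All the numbers $\bss^k\cdot\bX-\ell_k$ are even on $\cC$, so
\begin{equation}\label{Pi}
\Pi=\frac1{\pi^r}\int_{[-\pi/2,\pi/2]^r}
\ex_\cC\exp\Bigl(i\sum_kx_k(\bss^k\cdot\bX-\ell_k)\Bigr)\,d\mathbf x .
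\end{equation}
Let $\chi_j$ be the characteristic function of the uniform law on the $j$-th
block of the box. It satisfies
$|\chi_j(y)|\le\min\{1,\pi/(W\operatorname{dist}(y,2\pi\mathbb Z))\}$. Put
$y_j=\sum_kx_k\sigma_j^k$. Within the box, the indicator of $\cC$ is
$\frac12(1\pm e^{i\pi\sum_jX_j})$. So the integrand in \eqref{Pi} has modulus
at most
\[
\frac32\prod_j|\chi_j(y_j)|+\frac32\prod_j|\chi_j(y_j+\pi)| .
\]
Choose $k$ with $|x_k|=\|\mathbf x\|_\infty$, and two patterns that differ only
in entry $k$. Their values of $y_j$ differ by $2|x_k|\le\pi$. Hence one of
these values is at distance at least $\|\mathbf x\|_\infty$ from
$2\pi\mathbb Z$, and the same is true after both are shifted by $\pi$. Put
$\rho=2\pi/W$. For a generic tuple and $\|\mathbf x\|_\infty\ge\rho$, the
integrand is therefore at most $3(\pi/(W\|\mathbf x\|_\infty))^{n^{1/4}}$ in
modulus. Writing $\Pi_\rho$ for the part of \eqref{Pi} with
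$\|\mathbf x\|_\infty\le\rho$, we conclude that
\[
\Pi=\Pi_\rho+O\bigl(W^{-r}2^{-n^{1/4}}\bigr)\qquad\text{for generic tuples.}
\]
For every tuple, $|\Pi_\rho|\le CW^{-r}$. By \eqref{nongen} we may thus restore
the nongeneric tuples in the sum of $\sP\cdot\Pi_\rho$. The second line of
\eqref{I} then gives
\begin{equation}\label{factor}
\sum_{\text{generic}}\sP\cdot\Pi=\ex_\cC\prod_kI_\rho(\ell_k,s_k;\bX)
+O\bigl(W^{-r}2^{-n^{1/4}}\bigr).
\end{equation}
Since $|I_\rho|\le\rho$, the irregular $\bX$ contribute
$O(W^{-r}\exp(-n^{1/8}))$.

Let $\bX\in\cC$ be regular, and consider one factor. By
Lemma~\ref{lem:llt}(2), the range $\rho_0\le|x|\le\rho$ contributes
$O(\rho e^{-cN})$ to it. For $|x|\le\rho_0$, the definition of $f$ gives
\[
|e^{-i\ell x}f(x,y;\bX)-f(x,y;\bY)|\le3nW\rho_0\le3n^{-19}/\omega .
\]
This range has area $O(\rho_0)=O(NI^0(s))$. Hence
$I_\rho(\ell,s;\bX)=(1+O(n^{-18}))I^0(s)$. Inserting this in \eqref{factor}
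and using \eqref{main} proves (2). \qed

For a set $A$ of values $\ell\in[-W,W]$, put
$Z(A,s)=\sum_{\ell\in A}Z_n(\ell,s)$ and $\Theta(A,s)=|A|\lambda_*(s)$.

\begin{corollary}\label{cor:mom}
\begin{enumerate}
\item In a good cell, for $s<s_c$, $Z=Z(A,s)$ and $\Theta=\Theta(A,s)$,
\[
\ex_\cC Z=(1+O(n^{-15}))\Theta,\qquad
\ex_\cC(Z-\Theta)^2\le3\Theta+Cn^{-15}\Theta^2 .
\]
The expected number of pairs $\bss'\ne\pm\bss$ of bias $s$ with
$\bss\cdot\bX\in A$ and equal discrepancies is at most $3\Theta\lambda_*(s)$.
\item Take a sequence of good cells, and in each a fixed number of disjoint
sets $A_k\times\{s_k\}$ with compatible biases $s_k\ge1$. If each
$\Theta(A_k,s_k)$ has a finite limit, then the $Z(A_k,s_k)$ converge to
independent Poisson variables with these limits as means.
\end{enumerate}
\end{corollary}

\proofof{Corollary~\ref{cor:mom}} Two sign vectors are linearly independent
unless $\bss'=\pm\bss$, and such pairs contribute at most $2Z$ to $Z^2$. So
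(1) follows from Lemma~\ref{lem:mom} with $r=1,2$.

For (2), a mixed factorial moment of total order $r$ counts $r$-tuples of
distinct sign vectors. No two of them are opposite, because the biases are
positive. By Lemma~\ref{lem:mom}, the linearly independent tuples give the
Poisson factorial moment in the limit.

Consider a dependent tuple, and a basis of its span chosen among its members.
This basis is not generic. Indeed, suppose that all patterns occur in it, and
that $\sum_kc_k\bss^k$ is a sign vector. Then $|\sum_k\pm c_k|=1$ for all
choices of signs, so $\sum_k|c_k|=\sum_kc_k^2=1$. This forces the vector to be
plus or minus a member of the basis, which is excluded. The span of the basis
contains at most $2^r$ sign vectors, so a basis has at most $2^{r^2}$
completions. By Lemma~\ref{lem:mom}(1), applied to all subtuples, the dependent
tuples contribute $O(\exp(-n^{1/3}))$. \qed

\subsection{The Perfect and the Hard Phase}

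Let $A_t=\{\ell:|\ell|\le t\}$, a set with $\lfloor t\rfloor$ or
$\lfloor t\rfloor+1$ elements.

\proofof{Theorem~\ref{thmC}} It remains to prove (2)--(4) for $M>n^{30}$. Fix
a good cell and a bias $s<s_c$, and write $\lambda_*=\lambda_*(s)$. By
Corollary~\ref{cor:mom}(1) and Chebyshev's inequality,
\begin{equation}\label{cheb}
\pr_\cC\bigl(|Z-\Theta|>n^{-1/8}\Theta\bigr)=O(n^{-5/4})
\qquad\text{if }\Theta\ge n^{3/2}.
\end{equation}
Put $t=1+n^{3/2}/\lambda_*$. By \eqref{crude}, $t\le W$. Each of the following
statements fails with probability $O(n^{-5/4})$.
\begin{itemize}
\item We have $d_{opt}\le t$ and $Z_{opt}\le C\max\{n^{3/2},\lambda_*\}$. This
is \eqref{cheb} for $A_t$.
\item If $\lambda_*\ge n^{3/2}$, then $Z_n(\ell,s)=(1+o(1))\lambda_*$ for
$|\ell|\le1$. This is \eqref{cheb} for $\{\ell\}$.
\item If $\lambda_*\le n^{-3/2}$, then $d_{opt}>t':=n^{-3/2}/\lambda_*\ge1$.
This is Markov's inequality for $Z(A_{t'},s)$.
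\item If $\lambda_*\le n^{-3}$, then no two partitions $\bss'\ne\pm\bss$ of
bias $s$ have the same discrepancy $d\le t$. Indeed, the expected number of
such pairs is at most $3(t+1)\lambda_*^2=O(n^{-3/2})$.
\end{itemize}
Take a union bound over the at most $n$ biases. Lemma~\ref{lem:stab} and part
(1) then give (2)--(4). \qed

\proofof{Theorem~\ref{thmPo}} Again let $M>n^{30}$. Consider any sequence of
good cells with $s<s_c$ along which $\lambda_*(s)$ converges in $[0,\infty]$.
The number of perfect partitions is $Z(A_1,s)$, where $|A_1|=1$ in even cells
and $|A_1|=2$ in odd ones. By Corollary~\ref{cor:mom}, the probability that it
equals $k$ differs by $o(1)$ from the Poisson probability with mean
$|A_1|\lambda_*(s)$. By passing to subsequences, we see that this is uniform
over good cells. By Lemma~\ref{lem:stab}, $\lambda(s)$ is constant up to a
factor $1+o(1)$ on the whole box, and in the box the two parities are
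asymptotically equally likely. In good cells with $s\ge s_c$, both
$\lambda(s)$ and the number of perfect partitions vanish. Averaging proves (1).

For (2), choose $\eps_n\to0$ such that w.h.p.\ either $s\ge s_c$ or
$\lambda_*(s)\notin[\eps_n,1/\eps_n]$. By Corollary~\ref{cor:mom}(1), the
event that $s$ is hard differs by probability $o(1)$ from the union of the
good cells with $s<s_c$ and $\lambda_*(s)<\eps_n$. In these cells, for a
bounded interval $E\subset[0,\infty)$, the set
$A=\{\ell:\lambda_*(s)|\ell|\in E\}$ lies in $[-W,W]$, and $\Theta(A,s)$ tends
to the length of $E$. Apply Corollary~\ref{cor:mom}(2) to disjoint intervals,
and use Lemma~\ref{lem:stab}. \qed

\section{The Phase Boundaries}\label{sec:bound}

We first record two consequences of Theorem~\ref{thmC}. If $m\le n^{1/3}$,
then
\begin{equation}\label{smallm}
\text{w.h.p.\ every bias $s<s_c$ is perfect.}
\end{equation}
For $M\le n^{4/5}$ this is Lemma~\ref{lem:gap}, and otherwise it follows from
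\eqref{crude} and Theorem~\ref{thmC}(2). Now let $m>n^{1/3}$ and
$\limsup\kappa<1$, and put $\mu_\pm=(m\pm6\log n)/n$. By
Theorem~\ref{thmC}(1)--(3) and \eqref{equiv}, w.h.p.\ every bias $s$ satisfies
\begin{equation}\label{sandwich}
s_{\mu_-}<s<s_c\ \Longrightarrow\ s\text{ is hard}\ \Longrightarrow\
s_{\mu_+}<s<s_c .
\end{equation}
Below we pass to subsequences freely.

\subsection{The Number of Hard Biases}

\proofof{Theorem~\ref{thmH}(1)} The asymptotics \eqref{Hasym} are
\eqref{smallnu}. If $m\le n^{1/3}$, then $\bar H_n\to0$ and $v_n\to0$, and the
claim follows from \eqref{smallm}. So let $m>n^{1/3}$, and let $\mu$ converge.

For $\nu>0$, the function $\varphi_\nu-\varphi_0$ has a corner and is not
constant. With \eqref{smallnu}, this gives
$v_n\asymp(n\mu^3)^{1/2}=\mu m^{1/2}$. Put
\[
G_n=\frac{\cD(\varphi_0-\varphi_\mu)}{2v_n}.
\]
By \eqref{lip}, its independent summands are $O(\mu/v_n)=o(1)$. As $M$ exceeds
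every power of $n$, its mean tends to $0$ and its variance to $1$. Hence
$G_n\Rightarrow G$. Let $V_n$ be the fractional part of $(n-s_c)/2$.
Lemma~\ref{lem:exp}(3), with $\nu=0$ and $R_n$ any fixed multiple of $G_n$,
shows that
\begin{equation}\label{joint}
(G_n,V_n)\Rightarrow(G,V).
\end{equation}
By \eqref{lip} and \eqref{Dlip},
\begin{equation}\label{shift}
n|b_{\mu_\pm}-b_\mu|=O(\mu\log n)=o(v_n),\qquad
\cD(\varphi_{\mu_\pm}-\varphi_\mu)=o_p(1).
\end{equation}
Now subtract the expansions of $s_0$ and $s_{\mu_\pm}$ in Lemma~\ref{lem:exp}.
If $\mu\to0$, the terms $\gamma_n^2/\sqrt2$ cancel. Otherwise $v_n\to\infty$,
and the errors $O_p(1)$ are negligible. In both cases
\begin{equation}\label{ypm}
y_\pm:=\frac{s_c-s_{\mu_\pm}}2=\bar H_n+v_nG_n+o_p(1+v_n).
\end{equation}
W.h.p.\ $s_{\mu_\pm}>0$. The number of biases in $(s_{\mu_\pm},s_c)$ is then the
number of integers in $(V_n,V_n+y_\pm)$. By \eqref{sandwich}, $H_n$ lies
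w.h.p.\ between these two numbers.

If $v_n\to\infty$, it follows that $(H_n-\bar H_n)/v_n\Rightarrow G$. Otherwise
we may assume that $v_n\to v$ and that the fractional part of $\bar H_n$ tends
to some $z$. Since $z+vG+V$ has no atoms, \eqref{joint} and \eqref{ypm} give
$H_n-\lfloor\bar H_n\rfloor\Rightarrow\lfloor z+vG+V\rfloor$. In both cases
$\lfloor\bar H_n+v_nG+V\rfloor$ has the same limit under the same
normalization, and the distribution functions converge uniformly. \qed

\proofof{Theorem~\ref{thmH}(2)} By \eqref{smallm} we may take $m>n^{1/3}$. We
work in good cells, with $\Lambda$ computed from $\bY$; by
Lemma~\ref{lem:stab} this changes it by $o(1)$. Put $m'=m+\log(m^2/n)$, so
that $|m'-m|\le\log n$. Let $\mathcal S$ be the set of biases $s<s_c$ with
$|\Lambda(s)-m|\le7\log n$. By Lemma~\ref{lem:llt}, these have $N\asymp m$, and
hence
\begin{equation}\label{lamS}
\lambda_*(s)\asymp e^{\Lambda(s)-m'}\qquad(s\in\mathcal S).
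\end{equation}

Suppose that $\kappa\to0$. We show that w.h.p.\ a bias $s<s_c$ is perfect if
and only if $\Lambda(s)>m'$. This suffices, as $\Lambda$ is nonincreasing.
Outside $\mathcal S$ it follows from Theorem~\ref{thmC}. For $s\in\mathcal S$,
\eqref{Lambda} gives $\eta s\le\Lambda(s)-n\log2\le-n/2$, so $\eta\le-1/2$. By
\eqref{concave}, the values of $\Lambda$ on $\mathcal S$ are at least $1$
apart.

Fix $R\ge1$. By Corollary~\ref{cor:mom}(1), a bias is hard with probability at
most $C/\lambda_*+Cn^{-15}$, and perfect with probability at most
$C\lambda_*$. Sum these bounds using \eqref{lamS}. Except with probability
$Ce^{-R}+o(1)$, the claim holds for all $s\in\mathcal S$ with
$|\Lambda(s)-m'|>R$. By \eqref{equiv}, any remaining bias lies in
$(s_{\nu_+},s_{\nu_-}]$, where $\nu_\pm=(m'\pm2R)/n$. This interval has length
$o_p(1)$, by Lemma~\ref{lem:exp}(2), \eqref{lip} and \eqref{Dlip}. By
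Lemma~\ref{lem:exp}(3), it w.h.p.\ contains no bias. Now let $R\to\infty$.

Conversely, suppose that $\mu\to\nu\in(0,\log2)$ along a subsequence. In each
good cell let $s$ be the largest bias with $\Lambda(s)\ge m'$. By
\eqref{equiv} and Lemma~\ref{lem:exp}(1), w.h.p.\ it exists, and
$s/n\to b_\nu\in(0,b_c)$ and $s_c/n\to b_c$ in probability. By \eqref{slope},
w.h.p.\ $|\delta_s|\ge|\delta_{s+2}|\ge cMn$. Since $\Lambda\le n\log2$,
\eqref{coerc} shows that the saddle points of $s$ and $s+2$ are bounded. These
two biases are therefore compatible, and by \eqref{concave} both have
$\Lambda=m'+O(1)$. By \eqref{lamS}, both have $\lambda_*\asymp1$.
Corollary~\ref{cor:mom}(2) shows that, with probability bounded away from
zero, $s$ is hard and $s+2$ is perfect. \qed

\subsection{The Sorted Boundary and the Triple Point}

\proofof{Theorem~\ref{thmT}} We have $\ex\varphi_0(U)=\sqrt2-1$ and
$\ex\varphi_0(U)^2=\frac53-\sqrt2$, so $\var\varphi_0(U)=\theta^2$. Since
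$n/M=o(n^{1/2})$, Lemma~\ref{lem:exp}(1) and the central limit theorem give
\[
\Delta_n:=(s_c-s)/n^{1/2}\Rightarrow\theta G-x .
\]
Fix $t>0$ and put $\nu=tn^{-1/4}$. By Lemma~\ref{lem:exp}(1), \eqref{smallnu}
and \eqref{Dlip}, we have $s_c-s_\nu=(at^2+o_p(1))n^{1/2}$. By \eqref{equiv},
the events $\{\Lambda(s)\ge tn^{3/4}\}$ and $\{\Delta_n\ge at^2\}$ thus differ
by probability $o(1)$. Applying this on a finite grid of values of $t$, we get
\begin{equation}\label{HR}
n^{-3/4}\Lambda(s)=\sqrt{(\Delta_n)_+/a}+o_p(1).
\end{equation}
The bias $s$ is sorted if and only if $\Delta_n\le0$. The limit law of
$\Delta_n$ has no atoms, so by \eqref{HR} and Theorem~\ref{thmC}, w.h.p.\ $s$
is perfect if and only if $\Delta_n>ay^2$. This gives the three probabilities.

On the event $s<s_c$, we have $d_{opt}\le M$ by Lemma~\ref{lem:gap}. The other
two coordinates in the theorem are then given by \eqref{HR} and
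Theorem~\ref{thmC}(4). On the event $s\ge s_c$, we have $d_{opt}=\delta_s$. The
slopes of $\delta$ between $s_c$ and $s$ are order statistics of rank
$(2^{-1/2}+o_p(1))n$, so $d_{opt}=(2^{-1/2}+o_p(1))M(s-s_c)$. For typical
$\bX$, \eqref{sep} gives $\log(M/(1+d_{opt}))=O(\log n)$. Optimal partitions
can then differ only on weights that share one common value, so regularity
gives $\log Z_{opt}=O(n^{1/3})$. Thus the last two coordinates are $o_p(1)$ on
this event, as required. \qed

\begin{remark}
Formula \eqref{HR} has a familiar heuristic explanation. Replace the $U_j$ by
equally spaced levels $j/n$. To balance the sorted partition, the occupied
levels must be raised by a total of $k\approx n(s_c-s)/(2\sqrt2)$ steps. The
ways of doing so correspond to partitions of the integer $k$, and the exponent
$\pi\sqrt{2k/3}$ of Hardy and Ramanujan \cite{HaR} equals $\sqrt{n(s_c-s)/a}$.
\end{remark}

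\subsection{The Boundary of the Perfect Phase}

\proofof{Theorem~\ref{thmP}} Part (1) follows from Lemma~\ref{lem:bulk} and
Theorem~\ref{thmC}, since $\cD(\psi_b)=O_p(n^{1/2})$.

For (2), linearize the equations $\nabla L=0$ at $b=0$. This gives
$(\zeta(b),\eta(b))=(6b,-4b)+O(b^2)$, and hence
$\varsigma^2(b)\sim\frac14b^4\var((6U-4)^2)=\frac{24}5b^4$. So the functions
$(\psi_b-\log2)/\varsigma(b)$ are uniformly bounded and uniformly Lipschitz in
$x$, for $b>0$ bounded away from $b_c$. It follows that
$G_n':=\cD(\psi_b)/(\varsigma(b)n^{1/2})\Rightarrow G$. We claim that
\begin{equation}\label{loglam}
\log\lambda(s)=\log\frac{4\sqrt3}{\pi n}+(\kappa_c(b)-\kappa)\,n\log2
+\varsigma(b)n^{1/2}G_n'+o_p\bigl(1+\varsigma(b)n^{1/2}\bigr).
\end{equation}
If $b$ has a positive limit, this follows from Lemma~\ref{lem:bulk} and
Theorem~\ref{thmC}(1). If $b\to0$, then by Lemma~\ref{lem:bulk} the saddle
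point tends to zero in probability. Thus
$n^{-2}\det Q\to\var U=\frac1{12}$ in probability, and \eqref{loglam} follows
from \eqref{lambda} and the last claim of that lemma.

W.h.p.\ no bias $s\ge s_c$ admits a perfect partition, so
Theorem~\ref{thmPo}(1) with $k=0$ gives
$\pr(s\text{ is perfect})=\ex\Psi(\lambda(s))+o(1)$. The function
$t\mapsto\Psi(e^t)$ is a continuous distribution function. We may therefore
drop the error term in \eqref{loglam} and replace $G_n'$ by $G$. If
$\varsigma(b)n^{1/2}$ is bounded, this follows from uniform continuity. If it
tends to infinity, it follows from the continuity of $\Phi$.

For (3), put $\hat s=nb_\mu+\cD(\varphi_\mu)$. If $m>n^{1/3}$, then
$s_{\mu_\pm}=\hat s+o_p(n^{1/2})$ by Lemma~\ref{lem:exp}(1) and \eqref{shift}.
If $m\le n^{1/3}$, then $s_c=\hat s+o_p(n^{1/2})$ by Lemma~\ref{lem:exp}(1),
\eqref{lip} and \eqref{Dlip}. The variable $\hat s$ is asymptotically Gaussian
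with mean $nb_\mu$ and variance $n\var\varphi_\mu(U)\asymp n$. By
\eqref{sandwich} and \eqref{smallm}, the probability that $s$ is perfect is
therefore $\pr(s<\hat s)+o(1)$, which is the claim. \qed

\section{Open Problems}\label{sec:open}

Our theorems concern the existence and the number of solutions, and the word
``hard'' is only a name. We have proved nothing about the cost of finding an
optimal partition. Near the triple point only about $n^{3/4}$ signs are
undecided, and it is natural to ask for the best running time there.

We have used the uniform distribution in the explicit constants and in the
conditional law of the trailing digits. We expect the exponents $1/2$, $2/3$
and $3/4$ to persist for any smooth density that is positive at the weight
where the critical sorted partition changes sign. They should change if the
density vanishes there.

Finally, one can prescribe the cardinalities of three or more subsets,
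extending the settings of \cite{BK,Pit}. Different groups of subsets can then
become sorted at different points, and it would be interesting to know what
replaces Theorem~\ref{thmH}.

\end{document}
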